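\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,stmaryrd,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\seg}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\ql}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}
\setlist[enumerate]{label=\textup{(\roman*)}}

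\title{Monotone vector fields and the exact order of the exponential formula in complete $\CAT(0)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the best general rate of convergence of the exponential formula of Chaipunya, Kohsaka, and Kumam \cite{CKK} in a prescribed complete $\CAT(0)$ space other than an $\R$-tree. We consider monotone vector fields with the surjectivity condition and initial points in their domains, and we measure the error after $k$ steps uniformly on the time interval $[0,1]$. The known bound is $O(k^{-1/2})$. We show that the error is always $o(k^{-1/2})$, and that nothing better holds in any space which is not an $\R$-tree: given $\varepsilon_k\to0$, we construct one vector field and one initial point whose error is at least $\varepsilon_k k^{-1/2}$ for infinitely many $k$. In an $\R$-tree, by contrast, the error is $O(k^{-1})$. No smoothness, local compactness, or geodesic extension is assumed. On an Hadamard manifold of dimension at least two, the Euclidean plane included, our vector field is single-valued, bounded, and continuous. The geometric ingredient is that every complete $\CAT(0)$ space other than an $\R$-tree contains Euclidean discs of all small radii $r$, up to an additive error $O(r^3)$.

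\medskip
\noindent{\bf Keywords:} Monotone vector field, Exponential formula, Rate of convergence, Complementary vector field, $\R$-tree, $\CAT(0)$ space.

\noindent{\bf 2020 MSC:} 47H20, 47H05, 47H09, 53C23, 65J08.
\end{abstract}

\section{Introduction}

Crandall and Liggett \cite{CL} constructed nonlinear semigroups in Banach spaces from powers of resolvents, and Jost \cite{Jost} and Mayer \cite{Mayer} carried the construction over to convex functions on complete $\CAT(0)$ spaces. In 2019, Chaipunya, Kohsaka, and Kumam \cite{CKK} defined monotone vector fields on such a space $(H,\rho)$ by means of its tangent spaces. They proved that the resolvents $J_\lambda$ of a monotone vector field $A$ with the surjectivity condition generate a semigroup $S(t)x=\lim_k J_{t/k}^kx$, and that
\begin{equation}\label{eq:CKK}
\rho(J_{t/k}^kx,S(t)x)\le |Ax|\cdot\frac{2t}{\sqrt k}\qquad(x\in\dom A,\ t\ge0,\ k\in\N).
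\end{equation}
Later work on these vector fields has dealt with proximal methods \cite{CK}, random fields \cite{Pischke}, and maximality \cite{Chaipunya}. Our subject is how far \eqref{eq:CKK} can be improved.

For convex functions the error is $O(k^{-1})$, by results of Rulla \cite{Rulla} and Nochetto, Savar\'e, and Verdi \cite{NSV} in Hilbert spaces and of Ambrosio, Gigli, and Savar\'e \cite[Chapter 4]{AGS} in complete $\CAT(0)$ spaces. Bastien and Schatzman \cite{BS} obtained order one for Lipschitz perturbations of a normal cone, and order $1/2$ in general. The exponent in \eqref{eq:CKK} cannot be raised uniformly in $A$, as the rotation of the plane with angular speed $\sqrt k/t$ shows. However, this example changes with $k$, and each fixed rotation is approximated with order one. The closest earlier lower bound known to us is that of Gomilko and Tomilov \cite[Section 6]{GT}, who proved optimality for one linear operator and one vector. Their operator has unbounded spectrum, so the space must have infinite dimension. These examples say nothing about a fixed vector field in finite dimensions, nor about a space with no flat piece and no isometries.

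We settle both matters for the uniform error
\[
E_k(A,x):=\sup_{0\le t\le1}\rho(J_{t/k}^kx,S(t)x)\qquad(x\in\dom A).
\]
Our main result (Theorem \ref{thm:lower}) says that if $H$ is not an $\R$-tree and $\varepsilon_k\to0$, then a single pair $(A,x)$ has $E_k(A,x)\ge\varepsilon_k/\sqrt k$ for infinitely many $k$. To our knowledge this is new even in the Euclidean plane. It is complemented by Theorem \ref{thm:upper}, which gives $\sqrt k\,E_k(A,x)\to0$ in every $H$, and replaces $\sqrt k$ by $k$ in \eqref{eq:CKK} when $H$ is an $\R$-tree. Hence neither the factor $\varepsilon_k$ nor the hypothesis on $H$ can be removed, and no space has a general order of convergence strictly between $1/2$ and $1$.

The orbit in our example passes through ever smaller and faster rotations. This is a gliding hump construction, a method used for linear difference schemes by Dickmeis and Nessel \cite{DN}. The difficulty is to produce rotations in an arbitrary $H$. Kleiner \cite{Kleiner} showed that a $\CAT(0)$ space of dimension at least two contains small sets which converge, after rescaling, to a Euclidean disc. We need a rate in this statement, since a rotation of radius $r$ has to be iterated about $r^{-2}$ times. Theorem \ref{thm:disc} provides the additive error $O(r^3)$, which is just enough. Its proof combines the classical subdivision argument for angle defects with the integrals $\int f\,dg$ by which Wenger \cite{Wenger} characterized trees.

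Four sections follow. Section 2 states the known results on which we rely. Section 3 constructs the almost flat discs, together with nonexpansive mappings from $H$ back to them. In Section 4, we cut off nonexpansive mappings, add their complementary vector fields, and build one small rotation. The upper bounds and the main theorem are proved in Section 5.

\section{Preliminaries}

Throughout, $(H,\rho)$ is a complete $\CAT(0)$ space and $\E^2$ is the Euclidean plane; see \cite{BH} for the standard facts used below. We write $\gamma_{x,y}:[0,1]\to H$ for the geodesic from $x$ to $y$, $\seg xy$ for its image, and $(1-t)x\oplus ty:=\gamma_{x,y}(t)$. Balls $B(x,r)$ are closed, so each of them is again a complete $\CAT(0)$ space. The closed disc of radius $r$ about $0\in\E^2$ is denoted by $D_r$, and $s_+:=\max\{s,0\}$. We use the quadrilateral inequality \cite[Proposition 2.2]{CKK} in the following form:
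\begin{equation}\label{eq:quad}
z\mapsto\rho^2(x,z)-\rho^2(y,z)\quad\text{is $2\rho(x,y)$-Lipschitz}\qquad(\forall x,y\in H).
\end{equation}

\subsection{Comparison, barycenters, and fixed points}

The Alexandrov angle $\angle_p(x,y)$ satisfies the triangle inequality and does not exceed the comparison angle, so the angle sum of a geodesic triangle is at most $\pi$. Following \cite{CKK}, we put $\angle_p(p,p):=0$ and $\angle_p(p,x)=\angle_p(x,p):=\pi/2$ for $x\ne p$. The triangle inequality and the bound on angle sums remain true with this convention. For $x,w\neq p$, the first variation formula says that the derivative of $\rho(\cdot,x)$ at $p$, along the unit speed geodesic towards $w$, equals $-\cos\angle_p(x,w)$.

We call $H$ an \emph{$\R$-tree} if each side of each geodesic triangle lies in the union of the other two. In an $\R$-tree every arc is a geodesic segment, there is no simple closed curve, and any four points satisfy
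\begin{equation}\label{eq:four}
\rho(x,z)+\rho(y,w)\le\max\{\rho(x,y)+\rho(z,w),\ \rho(x,w)+\rho(y,z)\}.
\end{equation}

\begin{thm}[Majorization \cite{Reshetnyak}]\label{thm:major}
Given $x_1,\dots,x_n\in H$, there are a convex, possibly degenerate, polygon $\bar x_1\cdots\bar x_n$ in $\E^2$ with the same side lengths as the closed geodesic polygon $x_1\cdots x_n$, and a nonexpansive mapping from its convex hull into $H$ which sends each $\bar x_i$ to $x_i$.
\end{thm}

Such a mapping is necessarily an isometry of each side onto the corresponding side.

\begin{thm}[{\cite[Theorem 6.3]{Sturm}}]\label{thm:bary}
Let $m_0,\dots,m_n>0$. For $p_0,\dots,p_n\in H$, the function $\sum_i m_i\rho^2(\cdot,p_i)$ has a unique minimizer $b$. If $b'$ corresponds to $p_0',\dots,p_n'$, then $(\sum_i m_i)\rho(b,b')\le\sum_i m_i\rho(p_i,p_i')$.
\end{thm}

\begin{thm}[\cite{Kirk,BR}]\label{thm:kirk}
Let $T:H\to H$ be nonexpansive. If $T(H)$ is bounded, then $\Fix(T)\ne\varnothing$. If $\Fix(T)\neq\varnothing$ and $x\in H$, then the unique solution $z_s$ of $z_s=(1-s)x\oplus sTz_s$ depends continuously on $s\in[0,1)$ and converges to a fixed point of $T$ as $s\to1$.
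\end{thm}

\subsection{Monotone vector fields}

We recall the notions of \cite{CKK}. An element of the tangent space $T_pH$ is written $t\gamma_{p,x}$ with $t\ge0$. If $x\neq p$, it has norm $t$ and the direction of $\gamma_{p,x}$; if $x=p$, it is the zero vector $0_p$. The product $g_p(t\gamma_{p,x},s\gamma_{p,y})$ equals $ts\cos\angle_p(x,y)$ if $x,y\ne p$, and $0$ otherwise. Comparison of angles gives
\begin{equation}\label{eq:gp}
\rho(p,x)\rho(p,y)\,g_p(\gamma_{p,x},\gamma_{p,y})\ge\ql{px}{py}:=\tfrac12\big[\rho^2(p,x)+\rho^2(p,y)-\rho^2(x,y)\big].
\end{equation}

\begin{dfn}[\cite{CKK}]
A vector field $A$ assigns a set $Ap\subset T_pH$ to each $p\in H$. It is \emph{monotone} if $g_p(\xi,\gamma_{p,q})+g_q(\xi',\gamma_{q,p})\le0$ whenever $\xi\in Ap$ and $\xi'\in Aq$. It has the \emph{surjectivity condition} if for all $\lambda>0$ and $x\in H$ some $z\in H$ satisfies $\lambda^{-1}\rho(z,x)\gamma_{z,x}\in Az$.
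\end{dfn}

Suppose that $A$ has both properties. Then the point $z=:J_\lambda x$ is unique, $J_\lambda$ is nonexpansive, and $J_\lambda p=p$ if $0_p\in Ap$ \cite[Proposition 4.3]{CKK}. We put $J_0:=I$. By monotonicity and \eqref{eq:gp},
\begin{equation}\label{eq:mono}
\lambda^{-1}\ql{yy_0}{yz}+\mu^{-1}\ql{zz_0}{zy}\le0\qquad(y=J_\lambda y_0,\ z=J_\mu z_0).
\end{equation}
Let $\dom A:=\{x\,|\,Ax\ne\varnothing\}$ and $|Ax|:=\inf\{\|\xi\|\,|\,\xi\in Ax\}$. If $\xi\in Ax$ and $z=J_\lambda x$, then monotonicity also gives $\lambda^{-1}\rho(z,x)\le-g_x(\xi,\gamma_{x,z})\le\|\xi\|$. Hence
\begin{equation}\label{eq:yosida}
\rho(x,J_\lambda x)\le\lambda|Ax|.
\end{equation}

\begin{thm}[{\cite[Theorems 5.2 and 5.3]{CKK}}]\label{thm:gen}
If $A$ is monotone and has the surjectivity condition, then $S(t)x:=\lim_kJ_{t/k}^kx$ defines a nonexpansive semigroup on $\overline{\dom A}$ with continuous orbits, and \eqref{eq:CKK} holds.
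\end{thm}

\begin{rmk}
This theorem is stated in \cite{CKK} under the geodesic extension property. That property enters its proof only through \eqref{eq:yosida}, so we do not assume it.
\end{rmk}

\section{Almost flat discs}

In this section, we show that a space which is not a tree is, in some places, as close to the plane as a smooth surface is.

\begin{thm}\label{thm:disc}
Suppose that $H$ is not an $\R$-tree. Then there are $K\ge1$ and $r_0>0$ such that for each $r\in(0,r_0]$ some mapping $\iota:D_r\to H$ satisfies
\begin{equation}\label{eq:disc}
|z-w|-\delta\le\rho(\iota z,\iota w)\le|z-w|\qquad(\forall z,w\in D_r)
\end{equation}
with $\delta=Kr^3$.
\end{thm}

\begin{proof}
Choose a triangle $\Delta_0$ with a side $\seg pq$ and a point $m\in\seg pq$ at distance $d>0$ from the union of the other two sides. Orient it from $p$ to $q$, and let $L$ be its greatest side length. The functions $f:=(d-\rho(m,\cdot))_+$ and $g:=\rho(p,\cdot)$ are $1$-Lipschitz. For an oriented geodesic triangle $\Delta$, let $I(\Delta):=\int_\Delta f\,dg$ be the Stieltjes integral along its three sides. Then $I(\Delta_0)=d^2$. Let $\overline\Delta$ be the solid comparison triangle and $\phi:\overline\Delta\to H$ the mapping of Theorem \ref{thm:major}. Green's formula for Lipschitz functions yields
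\begin{equation}\label{eq:area}
|I(\Delta)|=\Big|\int_{\overline\Delta}\det\big(\nabla(f\circ\phi),\nabla(g\circ\phi)\big)\Big|\le\area\overline\Delta.
\end{equation}
Let $\omega(\Delta)\in[0,\pi]$ be $\pi$ minus the angle sum of $\Delta$, and put
\[
\Phi(\Delta):=I(\Delta)-\frac{d^2}{2\pi}\,\omega(\Delta).
\]
Thus $\Phi(\Delta_0)\ge d^2/2$.

Suppose that $\Phi(\Delta)>0$. By \eqref{eq:area}, the vertices of $\Delta$ are distinct. Joining the midpoints of its sides produces four triangles, whose sides are at most half as long as the longest side of $\Delta$. With compatible orientations, their values of $I$ add up to $I(\Delta)$, because each new side is traversed once in each direction. Three of their twelve angles are the angles of $\Delta$. The three angles at each midpoint add up to at least $\pi$, by the triangle inequality for angles. Hence their values of $\omega$ add up to at most $\omega(\Delta)$, and one of the four triangles has $\Phi\ge\Phi(\Delta)/4$.

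By induction we obtain triangles $\Delta_n$ with sides at most $2^{-n}L$ and $\Phi(\Delta_n)\ge4^{-n}d^2/2$. Since $\area\overline\Delta_n\le4^{-n}L^2$, it follows from \eqref{eq:area} that
\[
\area\overline\Delta_n\ge4^{-n}d^2/2\qquad\text{and}\qquad\omega(\Delta_n)\le2\pi\,4^{-n}L^2/d^2 .
\]
The inradius of a triangle is twice its area divided by its perimeter. Therefore $\overline\Delta_n$ contains a disc of radius $2^{-n}r_0$, where $r_0:=d^2/(3L)$.

We claim that the majorizing mapping $\phi$ of $\Delta_n$ satisfies
\begin{equation}\label{eq:phi}
\rho(\phi z,\phi w)\ge|z-w|-2^{-n}L\,\omega(\Delta_n)\qquad(\forall z,w\in\overline\Delta_n).
\end{equation}
This is clear if $z$ and $w$ lie on one side. Let them lie on different sides, at distances $s$ and $t$ from the common vertex. The angle $\alpha$ of $\Delta_n$ and the angle $\bar\alpha$ of $\overline\Delta_n$ at this vertex satisfy $0\le\bar\alpha-\alpha\le\omega(\Delta_n)$. Comparison of angles gives
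\[
\rho(\phi z,\phi w)\ge(s^2+t^2-2st\cos\alpha)^{1/2}\ge|z-w|-t(\bar\alpha-\alpha),
\]
where the second inequality is obtained by rotating $w$ about the vertex. Finally, arbitrary points $z\neq w$ lie on a chord with endpoints $z',w'$ on the boundary, in the order $z',z,w,w'$. Then $\rho(\phi z,\phi w)\ge\rho(\phi z',\phi w')-|z'-z|-|w-w'|$, and \eqref{eq:phi} follows.

Given $r\le r_0$, take $n$ with $2^{-n-1}r_0<r\le2^{-n}r_0$ and restrict $\phi$ to a disc of radius $r$ in $\overline\Delta_n$. The error in \eqref{eq:phi} is at most $2\pi L^3d^{-2}(2r/r_0)^3$, which proves the theorem.
\end{proof}

The image of $\iota$ need not be convex, so its nearest point projection need not be nonexpansive. An average of gradients serves as a substitute.

\begin{lem}\label{lem:adjoint}
Let $\iota:D_r\to H$ satisfy \eqref{eq:disc} with some $\delta\in(0,r/4]$.
\begin{enumerate}
\item There is a nonexpansive mapping $\iota^*:H\to D_r$ with $|\iota^*\iota z-z|\le4\delta$ for all $z\in D_r$.
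\item If $|\zeta|\le r/2$, then $B(\iota\zeta,2\delta)$ is not an $\R$-tree.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $x\in H$, the function $w\mapsto\rho^2(x,\iota w)$ is Lipschitz on $D_r$. Put
\[
\Psi(x):=-\frac1{2\pi r^2}\int_{D_r}\nabla_w\,\rho^2(x,\iota w)\,dw\in\E^2.
\]
By \eqref{eq:quad}, the gradient of $w\mapsto\rho^2(x,\iota w)-\rho^2(y,\iota w)$ has norm at most $2\rho(x,y)$. Hence $\Psi$ is nonexpansive. For $z\in D_r$, the function $e(w):=|z-w|^2-\rho^2(\iota z,\iota w)$ takes values in $[0,4r\delta]$. The mean of $-\frac12\nabla_w|z-w|^2$ over $D_r$ is $z$, so the divergence theorem gives
\[
|\Psi(\iota z)-z|=\frac1{2\pi r^2}\Big|\int_{D_r}\nabla e\Big|\le\frac{2\pi r\cdot4r\delta}{2\pi r^2}=4\delta .
\]
We let $\iota^*$ be $\Psi$ followed by the projection onto $D_r$.

(ii) Inscribe a square in the circle of radius $2\delta$ about $\zeta$, and apply $\iota$ to its vertices. The two diagonals have total length at least $6\delta$, while two opposite sides have total length at most $4\sqrt2\,\delta<6\delta$. This violates \eqref{eq:four}.
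\end{proof}

\section{Nonexpansive mappings and sums of complementary vector fields}

A nonexpansive mapping $T$ gives rise to the complementary vector field of \cite[Section 4]{CKK}, which is the analogue of $I-T$. Our example is an infinite weighted sum of such fields. We first develop the operations needed to keep its terms from disturbing each other.

\subsection{Modifications of a nonexpansive mapping}

In a Hilbert space, the two operations in the next lemma are the parallel sums of $I-T$ with the subdifferential of a multiple of the norm and with the normal cone of a ball.

\begin{lem}\label{lem:modify}
Let $T:H\to H$ be nonexpansive with $\Fix(T)\ne\varnothing$, and let $\sigma>0$.
\begin{enumerate}
\item There is a nonexpansive $T^\sigma:H\to H$ such that $\rho(x,T^\sigma x)\le\sigma$ for all $x$, and $T^\sigma x=Tx$ whenever $\rho(x,Tx)\le\sigma$. Moreover, if $y\in\Fix(T)$ and $\dist(x,T(H))>\sigma$, then
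\begin{equation}\label{eq:descent}
\rho^2(T^\sigma x,y)\le\rho^2(x,y)-2\sigma\big(\dist(x,T(H))-\sigma\big).
\end{equation}
\item There is a nonexpansive $T':H\to H$ such that $\rho(Tx,T'x)\le2\sigma$ for all $x$, and $T'$ is the identity on $B(y,\sigma)$ for each $y\in\Fix(T)$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider pairs $(x,z)$ with $z\in\seg x{Tz}$. For such a pair put $a:=\rho(z,Tz)$ and $b:=\rho(x,z)$, and let $\hat x$ be the point of $\seg x{Tz}$ at distance $a$ from $x$. We claim that any two such pairs satisfy
\begin{equation}\label{eq:hat}
\rho^2(\hat x,\hat x')\le\rho^2(x,x')-2(a-a')(b-b').
\end{equation}
Apply Theorem \ref{thm:major} to $x,Tz,Tz',x'$. The planar points corresponding to $Tz,z,\hat x,x$ have the form $o$, $o+ae$, $o+be$, $o+(a+b)e$ with a unit vector $e$, and likewise for the second pair. Put $\mathbf o:=o-o'$, $\mathbf a:=ae-a'e'$, and $\mathbf b:=be-b'e'$. Then $|\mathbf o|=\rho(Tz,Tz')\le\rho(z,z')\le|\mathbf o+\mathbf a|$. Consequently,
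\begin{align*}
\rho^2(x,x')-\rho^2(\hat x,\hat x')&\ge|\mathbf o+\mathbf a+\mathbf b|^2-|\mathbf o+\mathbf b|^2=|\mathbf o+\mathbf a|^2-|\mathbf o|^2+2\langle\mathbf a,\mathbf b\rangle\\
&\ge2\big[ab+a'b'-(ab'+a'b)\langle e,e'\rangle\big]\ge2(a-a')(b-b').
\end{align*}
For fixed $x$, Theorem \ref{thm:kirk} provides a continuous path of admissible points $z$ from $x$ to a fixed point of $T$.

(i) If $\rho(x,Tx)\le\sigma$, choose $z=x$. Otherwise choose a point $z$ of the path with $a=\sigma$. Put $T^\sigma x:=\hat x$. All pairs $(a,b)$ so obtained lie in $([0,\sigma]\times\{0\})\cup(\{\sigma\}\times[0,\infty))$. Hence $(a-a')(b-b')\ge0$, and $T^\sigma$ is nonexpansive by \eqref{eq:hat}. If $\dist(x,T(H))>\sigma$, then $a=\sigma$ and $b\ge\dist(x,T(H))-\sigma$. Taking $x'=z'=y$ in \eqref{eq:hat} gives \eqref{eq:descent}. The other assertions hold by construction.

(ii) If $B(x,\sigma)$ contains a fixed point, choose it as $z$, so that $\hat x=x$. Otherwise choose a point $z$ of the path with $b=\sigma$. Put $T'x:=\hat x$. The pairs $(a,b)$ now lie in $(\{0\}\times[0,\sigma])\cup([0,\infty)\times\{\sigma\})$, so $T'$ is nonexpansive as before. Finally, $\rho(\hat x,Tx)\le\rho(\hat x,Tz)+\rho(z,x)=2b\le2\sigma$.
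\end{proof}

The following operation makes a mapping radial outside a ball. Given $y\in H$, $r>0$, and $0<d\le r/9$, put
\[
\varphi(s):=s-\frac{9d}{r}\min\{(s-4r)_+,3r\},\qquad\chi(x):=\min\{1,(6-\rho(x,y)/r)_+\}.
\]
Note that $\varphi$ is nondecreasing. Let $\Pi x$ be the point of $\seg yx$ at distance $\varphi(\rho(x,y))$ from $y$.

\begin{lem}\label{lem:local}
The mapping $\Pi$ is nonexpansive. If $G:H\to H$ is nonexpansive and $\rho(x,Gx)\le d$ for all $x$, then
\[
\widetilde Gx:=\Pi\big((1-\chi(x))x\oplus\chi(x)Gx\big)
\]
is nonexpansive and moves no point by more than $28d$. It agrees with $G$ on $B(y,3r)$ and with $\Pi$ outside $B(y,6r)$.
\end{lem}

\begin{proof}
The planar version of $\Pi$ has singular values $\varphi'(s)$ and $\varphi(s)/s$ at radius $s$. They lie in $[0,1]$, and are at most $1-d/r$ for $9r/2<s<7r$. Apply the $\CAT(0)$ inequality to triangles with a vertex at $y$. It shows that $\Pi$ is nonexpansive, and locally $(1-d/r)$-Lipschitz on $W:=\{9r/2<\rho(\cdot,y)<7r\}$.

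By convexity of the metric, $x\mapsto(1-\chi(x))x\oplus\chi(x)Gx$ increases the distance between $x$ and $x'$ by at most $d\,|\chi(x)-\chi(x')|$. So this mapping is $(1+d/r)$-Lipschitz, and it is locally nonexpansive off the set $\{5r\le\rho(\cdot,y)\le6r\}$, which it sends into $W$. Thus $\widetilde G$ is locally nonexpansive, and hence nonexpansive because $H$ is geodesic. The remaining assertions follow from the definitions.
\end{proof}

\subsection{Sums of complementary vector fields}

\begin{dfn}
A \emph{system} is a finite or infinite sequence of pairs $(c_j,F_j)$, where $c_j>0$, $F_j:H\to H$ is nonexpansive, and $c_j\rho(x,F_jx)\le v_j$ on $H$ for some numbers $v_j$ with $\sum_jv_j<\infty$. Its \emph{vector field} is given by
\begin{equation}\label{eq:field}
Az:=\Big\{\xi\in T_zH\ \Big|\ g_z(\xi,\gamma_{z,w})+\sum_jc_j\rho(z,F_jz)\,g_z(\gamma_{z,F_jz},\gamma_{z,w})\le0\quad(\forall w\in H)\Big\}.
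\end{equation}
\end{dfn}

\begin{prop}\label{prop:system}
The vector field of a system is monotone, has the surjectivity condition, and has dense domain. Furthermore, the following hold.
\begin{enumerate}
\item If the system is finite, then $J_\lambda x$ is the unique point $z$ which minimizes the function $\rho^2(\cdot,x)+\lambda\sum_jc_j\rho^2(\cdot,F_jz)$.
\item If $J^{(n)}_\lambda$ and $S^{(n)}(t)$ belong to the system of the first $n\ge0$ pairs, then
\[
\rho(J_\lambda x,J^{(n)}_\lambda x)\le\lambda\sum_{j>n}v_j,\qquad\rho(S(t)x,S^{(n)}(t)x)\le t\sum_{j>n}v_j .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $\xi\in Az$ and $\xi'\in Aw$. By \eqref{eq:gp},
\[
\rho(z,w)\big[g_z(\xi,\gamma_{z,w})+g_w(\xi',\gamma_{w,z})\big]\le-\sum_jc_j\big[\ql{z\,F_jz}{zw}+\ql{w\,F_jw}{wz}\big].
\]
By \eqref{eq:quad}, the last bracket is at least $\rho^2(z,w)-\rho(z,w)\rho(F_jz,F_jw)\ge0$. Hence $A$ is monotone.

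Let the system be finite. By Theorem \ref{thm:bary}, the minimizer of the function in (i) is a strict contraction as a function of $z$. At its fixed point, the first variation formula gives $\lambda^{-1}\rho(z,x)\gamma_{z,x}\in Az$. This proves the surjectivity condition and (i) for finite systems.

In general, put $z_n:=J^{(n)}_\lambda x$ and let $m>n$. The point $z_n$ remains the minimizer in (i) when the terms $\lambda c_j\rho^2(\cdot,z_n)$ with $n<j\le m$ are added. Theorem \ref{thm:bary} therefore gives
\[
\Big(1+\lambda\sum_{j\le m}c_j\Big)\rho(z_n,z_m)\le\lambda\sum_{j\le n}c_j\rho(F_jz_n,F_jz_m)+\lambda\sum_{n<j\le m}c_j\rho(z_n,F_jz_m),
\]
whence $\rho(z_n,z_m)\le\lambda\sum_{n<j\le m}v_j$. So $(z_n)$ converges. By the first variation formula and dominated convergence, the inclusion $\lambda^{-1}\rho(z,x)\gamma_{z,x}\in Az$ says that the convex function
\[
w\mapsto\frac{\rho^2(w,x)-\rho^2(z,x)}{2\lambda}+\sum_jc_j\rho(z,F_jz)\big[\rho(w,F_jz)-\rho(z,F_jz)\big]
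\]
has nonnegative derivative along every geodesic issuing from $z$. Equivalently, this function is nonnegative. Its $j$th term is continuous in $z$ and has absolute value at most $v_j\rho(z,w)$. Hence nonnegativity passes from the finite systems at $z_n$ to the whole system at $\lim_nz_n$.

This proves the surjectivity condition and the first inequality in (ii). For $n=0$, that inequality reads $\rho(J_\lambda x,x)\le\lambda\sum_jv_j$, so $\dom A$ is dense. The second inequality follows by iterating the first and passing to the limit.
\end{proof}

\begin{rmk}
By (i), the relation $z=J_\lambda x$ for a finite system is preserved if the mappings are altered without changing their values at $z$. It is also preserved if we add a pair $(c,F)$ with $Fz=z$. We refer to these two facts as \emph{locality}.
\end{rmk}

The second part of the next lemma is the nonlinear Chernoff estimate (see \cite{MO}, and compare \cite{Stojkovic} for $\CAT(0)$ spaces). We include the usual short proof.

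\begin{lem}\label{lem:flow}
\begin{enumerate}
\item Let $p$ be a common fixed point of the mappings of a finite system, and let $d,v>0$. Suppose that for some $j$ we have $c_j[\rho(z,p)-\rho(F_jz,p)]\ge v$ whenever $\rho(z,p)\ge d$. Then $\rho(S(t)x,p)\le\max\{d,\rho(x,p)-vt\}$ for all $x\in H$ and $t\ge0$.
\item For the system with one pair $(c,F)$, we have $\rho(S(n/c)x,F^nx)\le\sqrt n\,\rho(x,Fx)$ for all $x\in H$ and all integers $n\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $z=J_hx$, Theorem \ref{thm:bary} gives
\[
\rho(z,p)\le\rho(x,p)-h\sum_ic_i[\rho(z,p)-\rho(F_iz,p)].
\]
Every bracket is nonnegative, so $\rho(z,p)\le\max\{d,\rho(x,p)-hv\}$. Now iterate with $h=t/k$ and let $k\to\infty$.

(ii) Put $\mu:=hc$, $d:=\rho(x,Fx)$, and $a_{m,n}:=\rho(J_h^mx,F^nx)$. We have $J_hw=\frac1{1+\mu}w\oplus\frac\mu{1+\mu}FJ_hw$ for all $w$. Hence $a_{m,0}\le m\mu d$, $a_{0,n}\le nd$, and $(1+\mu)a_{m,n}\le a_{m-1,n}+\mu a_{m,n-1}$. By induction and convexity of the square,
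\[
a_{m,n}^2\le d^2\big[(n-m\mu)^2+m\mu(1+\mu)\big].
\]
For $n\geq1$, take $\mu=n/m$ and let $m\to\infty$.
\end{proof}

\subsection{A small rotation}

We now construct one term of the example. It has arbitrarily small speed, it draws an orbit into a ball of radius $6r$, and there it makes the orbit turn with period of order $r$ for a time independent of $r$. An orbit which arrives at the center of a rotation does not turn. For this reason the center is chosen only after the point of entry $q$ is known, and the mapping outside the ball does not depend on that choice.

\begin{prop}\label{prop:stage}
Let $U\subset H$ be a ball which is not an $\R$-tree, and let $v,\tau>0$. There are $K,M>0$ such that the following holds for arbitrarily small values of $r>0$, with $\delta:=Kr^3$. There are $c>0$, $y\in U$, and a nonexpansive $\Pi:H\to H$ with $\Pi y=y$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
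\item $c\rho(x,\Pi x)\le v$ on $H$, and $c[\rho(x,y)-\rho(\Pi x,y)]\ge v/2$ whenever $\rho(x,y)\ge6r$.
\end{enumerate}
Moreover, for each $q\in B(y,6r)$ there are $p\in U\cap B(y,2r)$ and a nonexpansive $F:H\to H$ such that
\begin{enumerate}[label=\textup{(\alph*)},start=2]
\item $c\rho(x,Fx)\le v$ on $H$, and $F=\Pi$ outside $B(y,6r)$;
\item $F$ is the identity on $B(p,4\delta)$, and $B(p,2\delta)$ is not an $\R$-tree;
\item $c[\rho(x,p')-\rho(Fx,p')]\ge10r/\tau$ whenever $p'\in B(p,2\delta)$ and $\rho(x,p')\ge20\delta$;
\item the semigroup of the pair $(c,F)$ satisfies $\rho(S(t)q,S(t+Mr)q)\ge4r/5$ for $0\le t\le10^{-4}\tau$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $K\ge1$ from Theorem \ref{thm:disc} applied to $U$, and define the constants
\[
\eta:=\frac1{100},\qquad\kappa:=\min\Big\{\eta,\frac{\eta^2K\tau v}{72\cdot56}\Big\},\qquad M:=\frac{\pi K\tau}\kappa .
\]
For a large integer $m$, put
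\[
r:=\frac\pi{\kappa m},\qquad\theta:=\kappa r=\frac\pi m,\qquad c:=\frac r{\tau\delta}=\frac1{K\tau r^2},\qquad\sigma:=\frac v{56c}.
\]
Then $m/c=Mr$ and $72\theta r\le\eta^2\sigma$. Both $\theta r$ and $\sigma$ are fixed multiples of $r^2$. For small $r$ we therefore have
\begin{equation}\label{eq:small}
92\delta\le\theta r,\qquad2\sigma\le\eta r,\qquad56\sqrt{36r\sigma/\eta}\le\eta r,\qquad10^{-4}\tau c+1+m\le\frac{\tau c}{4600}.
\end{equation}

Take $\iota:D_r\to U$ from Theorem \ref{thm:disc} and $\iota^*:H\to D_r$ from Lemma \ref{lem:adjoint}, and put $\Sigma:=\iota(D_r)$. By Theorem \ref{thm:kirk}, $T_0:=\iota\iota^*$ has a fixed point $y\in\Sigma$. Note that $\Sigma\subset B(y,2r)$. Put $G_0:=T_0^\sigma$. We use Lemma \ref{lem:local} with $y$, $r$, and $d=2\sigma$. Its mapping $\Pi$ satisfies (a), because $36\sigma\le s-\varphi(s)$ for $s\ge6r$ and $s-\varphi(s)\le54\sigma$ for all $s$.

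First, we follow $q\in B(y,6r)$ under $F_0:=\widetilde G_0$, which fixes $y$ and involves no rotation. We claim that
\[
\dist(x,\Sigma)>\eta r\quad\Longrightarrow\quad\rho^2(F_0x,y)\le\rho^2(x,y)-\eta r\sigma .
\]
If $\rho(x,y)\le5r$, then $F_0x=\Pi G_0x$, and the claim follows from \eqref{eq:descent} and $2\sigma\le\eta r$. If $s:=\rho(x,y)>5r$, then $\seg x{G_0x}\subset B(y,s)$. Hence $\rho(F_0x,y)\le\varphi(s)\le s-18\sigma$, and the claim follows again. Since $\rho^2(q,y)\le36r^2$, there are an integer $l\geq0$ and a point $z_0\in D_r$ with
\begin{equation}\label{eq:landing}
l\le\frac{36r}{\eta\sigma},\qquad\rho(F_0^lq,\iota z_0)\le\eta r .
\end{equation}

Next, we define $F$. Choose $\zeta\in D_{r/2}$ with $|z_0-\zeta|=r/2$, put $p:=\iota\zeta$, and let $D'\subset D_r$ be the disc of radius $r/2$ about $\zeta$. Let $R$ be the projection onto $D'$ followed by the rotation through the angle $\theta$ about $\zeta$. Put $T_1:=\iota R\iota^*$ and $G_1:=T_1^{\theta r}$. For $z\in D'$, we have
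\[
\rho(T_0\iota z,\iota z)\le4\delta\le\sigma,\qquad\rho(T_1\iota z,\iota Rz)\le4\delta,\qquad\rho(T_1\iota z,\iota z)\le4\delta+\theta r/2\le\theta r .
\]
So $G_0=T_0$ and $G_1=T_1$ on $\iota(D')$, and therefore $\rho(G_1G_0\iota z,\iota Rz)\le8\delta$. In particular, $\rho(G_1G_0p,p)\le8\delta$.

Let $Q$ be obtained from the constant mapping $p$ by Lemma \ref{lem:modify}(i) with parameter $30\delta$. Then $QG_1G_0$ sends all of $B(p,22\delta)$ to $p$. Let $G$ be obtained from $QG_1G_0$ by Lemma \ref{lem:modify}(ii) with parameter $4\delta$. It is the identity on $B(p,4\delta)$, it maps $B(p,22\delta)$ into $B(p,8\delta)$, and it differs from $G_1G_0$ by at most $38\delta$. Hence
\begin{equation}\label{eq:G}
\rho(Gx,G_0x)\le2\theta r\quad(\forall x\in H),\qquad\rho(G\iota z,\iota Rz)\le46\delta\quad(\forall z\in D').
\end{equation}
Since $2\theta r\le\sigma$, the mapping $G$ moves no point by more than $2\sigma$. We put $F:=\widetilde G$. It agrees with $G$ on $B(y,3r)$, and this ball contains $\Sigma$ and $B(p,22\delta)$.

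Properties (b) and (c) now follow from Lemmas \ref{lem:local} and \ref{lem:adjoint}(ii). For (d), let $x'$ be the point of $\seg{p'}x$ at distance $20\delta$ from $p'$. Then $Fx'\in B(p,8\delta)$, and so
\[
\rho(Fx,p')\le\rho(x,x')+10\delta=\rho(x,p')-10\delta .
\]
This is (d), because $c\delta=r/\tau$.

It remains to prove (e). By \eqref{eq:G} and convexity of the metric, $F$ and $F_0$ differ by at most $2\theta r$. Hence $\rho(F^lq,F_0^lq)\le2l\theta r\le\eta r$. By Lemma \ref{lem:flow}(ii) and \eqref{eq:small}, we also have $\rho(S(l/c)q,F^lq)\le56\sigma\sqrt l\le\eta r$. Together with \eqref{eq:landing}, this gives
\[
\rho(S(l/c)q,\iota z_0)\le3\eta r .
\]
Put $z_i:=R^iz_0$ and $N:=\eta r/(46\delta)=\tau c/4600$, and note that $N\le r^{-2}$. For $0\le i\le N$, \eqref{eq:G} yields $\rho(F^i\iota z_0,\iota z_i)\le46i\delta\le\eta r$. Since $\rho(\iota z_0,F\iota z_0)\le46\delta+\theta r/2\le\theta r$, Lemma \ref{lem:flow}(ii) yields $\rho(S(i/c)\iota z_0,F^i\iota z_0)\le\sqrt N\,\theta r\le\eta r$. Therefore,
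\[
\rho\big(S((l+i)/c)q,\iota z_i\big)\le5\eta r\qquad(0\le i\le N).
\]
Take $i:=\lceil10^{-4}\tau c\rceil$ and $s:=(l+i)/c\ge10^{-4}\tau$. Then $i+m\le N$ by \eqref{eq:small}, and $|z_i-z_{i+m}|=r$ because $m\theta=\pi$. Consequently,
\[
\rho(S(s)q,S(s+Mr)q)\ge r-\delta-10\eta r\ge4r/5 .
\]
The left side is nonincreasing in $s$, since the semigroup is nonexpansive. This proves (e).
\end{proof}

\section{The order of the exponential formula}

We begin this section with the upper bounds, which show what a lower bound can achieve. They rest on a metric version of the Hilbert space energy argument (compare \cite{Rulla,NSV}), and we claim no novelty for them in Hilbert spaces.

\begin{lem}\label{lem:length}
Let $A$ be a monotone vector field with the surjectivity condition, $x\in\dom A$, $h>0$, and $k\in\N$. Put $u(t):=S(t)x$, $w_i:=J_h^ix$, $a_i:=\rho(w_{i-1},w_i)$, and $e_i:=\rho(w_i,u(ih))$. Let $\ell(t)$ be the length of $u|_{[0,t]}$. Then
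\[
\max_{0\le m\le k}e_m^2\le h|Ax|\,(h|Ax|+\Lambda),\qquad\text{where}\quad\Lambda:=\max_{0\le m\le k}\Big(\ell(mh)-\sum_{i=1}^ma_i\Big).
\]
\end{lem}

\begin{proof}
By \eqref{eq:yosida} and nonexpansivity, $h|Ax|\ge a_1\ge a_2\ge\cdots$, and $u$ is $|Ax|$-Lipschitz. The increment $\ell(t+s)-\ell(t)$ is nonincreasing in $t$, so $\ell$ is concave. Put $s_i:=ih$, $b_1:=h|Ax|$, and $b_i:=\ell(s_{i-1})-\ell(s_{i-2})$ for $i\ge2$. Then $u$ is $(b_i/h)$-Lipschitz on $[s_{i-1},s_i]$.

Fix $i\geq1$. The function $\psi:=\rho^2(w_{i-1},\cdot)-\rho^2(w_i,\cdot)$ is $2a_i$-Lipschitz by \eqref{eq:quad}. For $\mu=h/N$ and $z_n:=J_\mu^nx$, inequality \eqref{eq:mono} implies
\[
\rho^2(z_n,w_i)-\rho^2(z_{n-1},w_i)\le\frac\mu h\big[\psi(z_n)-a_i^2\big].
\]
Sum over $(i-1)N<n\le iN$ and let $N\to\infty$, using \eqref{eq:CKK}. We obtain
\[
e_i^2-\rho^2(u(s_{i-1}),w_i)\le\frac1h\int_{s_{i-1}}^{s_i}\psi(u(t))\,dt-a_i^2\le\psi(u(s_{i-1}))+a_ib_i-a_i^2 ,
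\]
that is, $e_i^2-e_{i-1}^2\le a_i(b_i-a_i)$. The sums $\sum_{i\le m}(b_i-a_i)$ with $m\le k$ do not exceed $h|Ax|+\Lambda$. Since $(a_i)$ is nonincreasing, summation by parts finishes the proof.
\end{proof}

\begin{thm}\label{thm:upper}
Let $A$ be a monotone vector field on $H$ with the surjectivity condition, and let $x\in\dom A$.
\begin{enumerate}
\item We have $\lim_k\sqrt k\,E_k(A,x)=0$.
\item If $H$ is an $\R$-tree, then $\rho(J_{t/k}^kx,S(t)x)\le|Ax|\cdot2t/k$ for all $t\ge0$ and $k\in\N$.
\end{enumerate}
\end{thm}

\begin{proof}
We apply Lemma \ref{lem:length} with $h=t/k$, where $t>0$.

(i) Given $\varepsilon>0$, choose a partition of $[0,1]$ into $N$ intervals whose polygon inscribed in $u$ has length at least $\ell(1)-\varepsilon$. Let $t\le1$ and $m\le k$. The induced partition of $[0,mh]$ has a polygon of length at least $\ell(mh)-\varepsilon$. Replace each of its vertices $u(s)$ by $w_{\lfloor s/h\rfloor}$. By \eqref{eq:CKK}, no vertex moves by more than $3|Ax|/\sqrt k$, and the new polygon has length at most $\sum_{i\le m}a_i$. So $\Lambda\le\varepsilon+6N|Ax|/\sqrt k$ for all $t\le1$. The lemma gives $\limsup_kkE_k(A,x)^2\le\varepsilon|Ax|$, and $\varepsilon$ is arbitrary.

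(ii) If $u(s)=u(s')$ with $s<s'$, then $u$ is periodic on $[s,\infty)$. Were it not constant there, the semigroup property would make it injective on each half-open interval of length its least period. It would then trace a simple closed curve, which is impossible. Hence $u$ is injective up to some time in $[0,\infty]$ and constant afterwards. Since arcs are geodesic segments, $\ell(s)=\rho(x,u(s))$ for all $s$. Therefore $\Lambda\le e:=\max_{m\le k}e_m$. The lemma gives $e^2\le h|Ax|(h|Ax|+e)$, and so $e\le2h|Ax|$.
\end{proof}

We come to our main result. The idea is that resolvent iterates with step $h$ lose their speed near a zero of the vector field, by an estimate going back to Br\'ezis and Lions \cite{BL}. They cannot follow an orbit which keeps turning with a period much smaller than $\sqrt h$.

\begin{thm}\label{thm:lower}
Suppose that $H$ is a complete $\CAT(0)$ space which is not an $\R$-tree, and let $(\varepsilon_k)$ be a sequence of positive numbers tending to $0$. Then there are a monotone vector field $A$ on $H$ with the surjectivity condition and a point $x\in\dom A$ such that
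\[
\sup_{0\le t\le1}\rho(J_{t/k}^kx,S(t)x)\ge\frac{\varepsilon_k}{\sqrt k}\qquad\text{for infinitely many }k\in\N .
\]
\end{thm}

\begin{proof}
By Theorem \ref{thm:disc} and Lemma \ref{lem:adjoint}(ii), applied with a small radius, we can choose $p_0,x_0\in H$ and $\delta_0>0$ so that $B(p_0,2\delta_0)$ is not an $\R$-tree and $\rho(x_0,p_0)=8\delta_0$. By the \emph{orbit} of a system we mean the curve $t\mapsto S(t)J_{1/200}x_0$. It starts in the domain of the vector field of that system. By Proposition \ref{prop:system}(ii), appending pairs whose bounds $v_j$ have sum $v$ changes the orbit by at most $2v$ on $[0,1]$. Put
\[
\tau_j:=2^{-j-3},\qquad\beta_j:=\tau_j/20000,\qquad v_1:=100\delta_0 .
\]

\emph{Step 1: the choice of scales.} We construct the pairs $(c_j,F_j)$ by induction. Let $\F_j$ be the system of the first $j$ of them, and $u_j$ its orbit. Suppose that $v_j$ and $\F_{j-1}$ are given, that all mappings of $\F_{j-1}$ are the identity on $B(p_{j-1},4\delta_{j-1})$, and that $U_j:=B(p_{j-1},2\delta_{j-1})$ is not an $\R$-tree. Apply Proposition \ref{prop:stage} to $U_j,v_j,\tau_j$. It provides constants $K_j$ and $M_j$, and we put $\alpha_j:=\beta_j/(400M_j)$. These numbers do not depend on $r$. We can thus choose an admissible $r_j$ so small that $\delta_j:=K_jr_j^3$ and $k_j:=(10\alpha_j/r_j)^2$ satisfy
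\begin{gather}
4r_j\le\delta_{j-1},\qquad4000\,\delta_j\le\tau_jr_j,\label{eq:scale1}\\
2r_j\le\alpha_j,\qquad k_j\ge j,\qquad\varepsilon_k\le\alpha_j\quad(\forall k\ge k_j).\label{eq:scale2}
\end{gather}
The proposition then provides $c_j$, $y_j$, and $\Pi_j$. We put $v_{j+1}:=r_j/100$.

By \eqref{eq:scale1}, the radii decrease at least by the factor $4$, so that $\sum_{i>j}v_i\le r_j/50$ and $\sum_iv_i\le200\delta_0$. Hence the orbits of all systems considered below start in $B(x_0,\delta_0)$. Also,
\begin{equation}\label{eq:nest}
B(z,8r_j)\subset B(p_{j-1},4\delta_{j-1})\subset B(p_0,4\delta_0)\qquad(\forall z\in U_j),
\end{equation}
where the second inclusion holds by induction. In particular, the orbits start outside $B(y_j,6r_j)$.

\emph{Step 2: the time of entry.} Let $u_j^\circ$ be the orbit of the system obtained by appending $(c_j,\Pi_j)$ to $\F_{j-1}$. All mappings of this system fix $y_j$. Let $t_j$ be the first time at which $u_j^\circ$ meets $B(y_j,6r_j)$. We claim that
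\begin{equation}\label{eq:times}
t_1\le1/4,\qquad t_j\le t_{j-1}+2\tau_{j-1}\quad(j\ge2),
\end{equation}
so that $t_j\le1/2$. The first bound follows from (a) and Lemma \ref{lem:flow}(i), since $\rho(u_1^\circ(0),y_1)\le11\delta_0$.

Let $j\ge2$. Step 3 of the preceding stage gives $u_{j-1}(t_{j-1})\in B(p_{j-1},8r_{j-1})$. Hence
\[
\rho(u_j^\circ(t_{j-1}),y_j)\le2v_j+8r_{j-1}+2\delta_{j-1}\le10r_{j-1}.
\]
Apply Lemma \ref{lem:flow}(i) with property (d) of $F_{j-1}$. It shows that $u_j^\circ$ is within $20\delta_{j-1}$ of $y_j$ at the time $t_{j-1}+\tau_{j-1}$. Apply it again with property (a) of $\Pi_j$. The orbit then lies in $B(y_j,6r_j)$ after a further time $40\delta_{j-1}/v_j$, which is at most $\tau_{j-1}$ by \eqref{eq:scale1}. This proves \eqref{eq:times}.

\emph{Step 3: the choice of $F_j$.} Let $F_j$ and $p_j$ be given by Proposition \ref{prop:stage} for $q_j:=u_j^\circ(t_j)$. By (c) and \eqref{eq:nest}, the hypotheses of Step 1 hold for the next stage.

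For $0<t<t_j$, the compact set $u_j^\circ([0,t])$ has positive distance from $B(y_j,6r_j)$. By \eqref{eq:CKK}, the $k$ resolvent iterates with step $t/k$ which approximate it also avoid this ball when $k$ is large. Outside the ball we have $F_j=\Pi_j$. By locality, the initial point and these iterates are therefore the same for $\F_j$. It follows that $u_j=u_j^\circ$ on $[0,t_j]$, and so $u_j(t_j)=q_j\in B(p_j,8r_j)$.

The ball $B(p_j,8r_j)$ is invariant under the resolvents of the single pair $(c_j,F_j)$, because they fix $p_j$. The earlier mappings are the identity on it by \eqref{eq:nest}. By locality again, $u_j$ follows the semigroup of this single pair from the time $t_j$ on. Property (e) gives
\begin{equation}\label{eq:turn}
\rho(u_j(t),u_j(t+M_jr_j))\ge4r_j/5\qquad(t_j\le t\le t_j+2\beta_j).
\end{equation}
This completes the induction.

\emph{Step 4: the error.} Let $A$ be the vector field of the infinite system, $u$ its orbit, and $x:=u(0)\in\dom A$. By Proposition \ref{prop:system}, $A$ is monotone and has the surjectivity condition. The nested balls $B(p_j,4\delta_j)$ have a common point $p$. Every $F_j$ fixes $p$, so $0_p\in Ap$.

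Fix $j$, and write $r,M,\alpha,\beta$ for $r_j,M_j,\alpha_j,\beta_j$. We have $Mr\le\beta/800$ by \eqref{eq:scale2}, and thus $t_j+2\beta+Mr\le1$. The orbits $u$ and $u_j$ differ by at most $r/25$ on $[0,1]$. Since $\rho(u(t),p)$ is nonincreasing, Step 3 and \eqref{eq:turn} give
\begin{equation}\label{eq:orbit}
\rho(u(t),p)\le9r,\qquad\rho(u(t),u(t+Mr))\ge7r/10\qquad(t_j\le t\le t_j+2\beta).
\end{equation}
Put $n:=\lfloor\alpha/(2r)\rfloor$ and $h:=Mr/n$. Then $n\geq1$, $\alpha/(4r)\le n\le\alpha/(2r)$, and $h\le\beta/800$. Let $w_i:=J_h^ix$ and $a_i:=\rho(w_{i-1},w_i)$, and consider the three indices
\[
i_0:=\Big\lceil\frac{t_j+\beta}h\Big\rceil,\qquad i_1:=\Big\lfloor\frac{t_j+2\beta}h\Big\rfloor,\qquad i_2:=i_1+n .
\]
Suppose that $\rho(w_i,u(ih))<r/10$ for all three of them. By \eqref{eq:orbit},
\begin{equation}\label{eq:contra}
\rho(w_{i_0},p)\le10r\qquad\text{and}\qquad\rho(w_{i_1},w_{i_2})>r/2 .
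\end{equation}
Inequality \eqref{eq:mono} with $z=z_0=p$ gives $a_i^2\le\rho^2(w_{i-1},p)-\rho^2(w_i,p)$, so $\sum_{i>i_0}a_i^2\le100r^2$. The sequence $(a_i)$ is nonincreasing and $i_1+1-i_0\ge\beta/(2h)$. Therefore
\[
\rho^2(w_{i_1},w_{i_2})\le n^2a_{i_1+1}^2\le\frac{200\,n^2hr^2}\beta=\frac{nr}{2\alpha}\,r^2\le\frac{r^2}4,
\]
which contradicts \eqref{eq:contra}.

Hence some $k\in\{i_0,i_1,i_2\}$ satisfies $\rho(J_h^kx,S(kh)x)\ge r/10$. Since $kh\le1$, this means that $E_k(A,x)\ge r/10$. Moreover,
\[
k\ge\frac\beta h=\frac{400\,\alpha n}r\ge\frac{100\,\alpha^2}{r^2}=k_j .
\]
By \eqref{eq:scale2}, we conclude that $k\ge j$ and $\sqrt k\,E_k(A,x)\ge\alpha\ge\varepsilon_k$. As $j$ was arbitrary, the theorem is proved.
\end{proof}

\begin{rmk}
On an Hadamard manifold, \eqref{eq:field} reduces to $Az=\{-\sum_jc_j\exp_z^{-1}(F_jz)\}$, and the series converges uniformly. Thus in every dimension $n\ge2$ the example is a bounded continuous single-valued field. In particular, there is one bounded continuous monotone mapping $A:\R^2\to\R^2$ and one initial point for which the implicit Euler method for $u'=-Au$ has no order of uniform convergence greater than $1/2$ on $[0,1]$.
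\end{rmk}

Our last result puts the two theorems together.

\begin{thm}\label{thm:char}
For a complete $\CAT(0)$ space $H$, the following are equivalent. Here $A$ ranges over the monotone vector fields with the surjectivity condition, $x$ ranges over $\dom A$, and the implied constants may depend on both.
\begin{enumerate}
\item $H$ is an $\R$-tree.
\item $E_k(A,x)=O(1/k)$ for all $A$ and $x$.
\item There is a positive sequence $\varepsilon_k\to0$ such that $E_k(A,x)=O(\varepsilon_k/\sqrt k)$ for all $A$ and $x$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:upper} shows that (i) implies (ii), and (ii) clearly implies (iii). If $H$ is not an $\R$-tree, then Theorem \ref{thm:lower} applied to $(\sqrt{\varepsilon_k})$ contradicts (iii).
\end{proof}

\section*{Conclusions}

We have examined the error estimate of the generation theorem in \cite{CKK} one space at a time. For a fixed vector field and a fixed point of its domain, the uniform error on $[0,1]$ is $o(k^{-1/2})$, and it is $O(k^{-1})$ in $\R$-trees (Theorem \ref{thm:upper}). In every other complete $\CAT(0)$ space, no rate can be attached to the little $o$ (Theorem \ref{thm:lower}). The speed of the exponential formula therefore characterizes $\R$-trees (Theorem \ref{thm:char}). The discs of Theorem \ref{thm:disc} and the mappings of Lemma \ref{lem:adjoint} may also be useful for carrying other planar examples into singular spaces.

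Our lower bound is attained at times which depend on $k$, and only along a subsequence. This leaves two questions.
\begin{enumerate}[label=Q\arabic*.]
\item In which spaces does Theorem \ref{thm:lower} hold for the error at the single time $t=1$?
\item What is the infimum of the exponents $a$ for which some pair $(A,x)$ in the Euclidean plane satisfies $E_k(A,x)\ge k^{-a}$ for all large $k$?
\end{enumerate}

\end{document}
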